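\documentclass[a4paper,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{String Stability towards Leaders: Exact PD Tunings, and Linear Disturbance Weights thanks to Tapered Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies chains of double integrators under nearest-neighbor PD control with relative measurements. Farnam and Sarlette proved that a sufficiently strong proportional asymmetry gives $(L_2,l_2)$ string stability when only the first $\bar k$ vehicles are disturbed. We improve their theorem in two steps. First, we determine in closed form all constant positive gains with this property. For each of them, the disturbance gain grows at least exponentially with $\bar k$. Second, we let the position asymmetry of vehicle $k$ decay like $1/(k+1)$, so that each vehicle must know its index but not the chain length. For an exactly determined set of parameters, the spacing errors then satisfy $\Vert e\Vert_2^2\le C\sum_k (k+1)^2\Vert d_k\Vert_2^2$ for disturbances on all vehicles, uniformly in the chain length. The disturbance gain is thus linear in $\bar k$. No controller with bounded gain and bounded range of relative measurements achieves a smaller order.
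\end{abstract}

\section{Introduction}

In a vehicle chain, each vehicle adjusts its acceleration to hold prescribed distances to its neighbors. Stabilizing a chain of given length $N$ is easy. String stability \cite{SH} asks for more: the effect of disturbances on the spacing errors should admit a bound that does not depend on $N$. In the $(L_2,l_2)$ version, both signals are measured by their energy, summed over the vehicles.

With double integrators and relative measurements, most results are negative. The classical obstructions concern linear predecessor following and linear symmetric bidirectional control \cite{Seiler,BH}. Farnam and Sarlette \cite{FS2} extended them to homogeneous discrete-time controllers, possibly nonlinear and locally communicating. One can still hope to reject disturbances that enter near the head of the chain. For instance, passive symmetric coupling can bound each individual spacing error in response to a motion of the leader \cite{YS}.

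Asymmetric coupling was proposed to improve the stability margin \cite{BMH,HB}. A constant asymmetry in the position gains, however, amplifies waves in one direction of travel \cite{MHS}. Herman, Knorn and Ahl\'en \cite{HKA} therefore put the asymmetry in the velocity gains alone. For a chain attached to a reference vehicle, they obtain an energy bound that grows linearly with $N$.

The closest work to ours is \cite{FS}. Its Theorem 3 takes rear gains equal to $\alpha$ times the front gains, with $\alpha$ sufficiently large. It gives an $(L_2,l_2)$ bound independent of $N$ for disturbances on a fixed number $\bar k$ of leading vehicles. The authors also simulate a non-proportional tuning that their proof does not cover, and they suggest an extension to disturbances decaying exponentially along the chain. A discrete-time analogue is reported in \cite[Remark 3]{FS2}; we know of no stronger result for this problem. Writing $a_1,b_1>0$ for the front position and velocity gains, and $a_2,b_2>0$ for the rear ones, we prove the following.
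\begin{itemize}
\item[(i)] With constant gains, the chain is stable for all $N$ and satisfies the conclusion of \cite{FS} if and only if
$$a_1<a_2\le a_1\frac{b_2^2}{b_1^2}+\frac{(b_1+b_2)(b_2-b_1)^3}{4b_1^2}\,.$$
In particular every $\alpha>1$ works. For all these tunings, the disturbance gain is at least exponential in $\bar k$ (Theorem \ref{thm:const}).
\item[(ii)] Let vehicle $k$ use $a_1(1+\frac{\gamma}{k+1})$ in place of $a_2$. For $\gamma=1$ and any $b_2>b_1$, disturbances may then act on \emph{all} vehicles, provided $d_k$ is counted with the weight $k+1$. The dependence on $\bar k$ drops from exponential to linear, still uniformly in $N$. We determine exactly the positive parameters for which this weighted bound holds (Theorem \ref{thm:main}, the main result).
\item[(iii)] The order of the weight is optimal among controllers with bounded gain and bounded range of relative measurements (Theorem \ref{thm:lower}). This complement adapts the propagation argument of \cite{FS2}.
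\end{itemize}

Index-dependent gains have been used before. The designs of \cite{BMH,LFJ} depend on $N$ and use absolute velocity, and the gains of \cite{KD} grow without bound along the chain. Serial consensus \cite{HT} bounds the transients from initial conditions independently of $N$, in general with two-hop measurements. Our controller uses only relative measurements of the two nearest neighbors. Its gains are bounded above and away from zero, and the last vehicle needs no special treatment. The proof of (ii) uses an index-weighted energy, as \cite{HKA} does with exponential weights, and a cross term of the kind familiar from the multiplier method for wave equations \cite{Kom}.

Section \ref{sec:model} describes the model. Section \ref{sec:const} proves (i), Section \ref{sec:taper} proves (ii) and (iii), and Section \ref{sec:ex} gives examples.

\section{Model description}\label{sec:model}

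\subsection{String stability, general}

We write $j=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, and $\Vert f\Vert_2^2=\int_0^\infty|f(t)|^2dt$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the control parameters, but not on $N$ or $\bar k$. We use the standard fact that the $L_2$ gain of a stable linear system equals the supremum of the norm of its transfer matrix, over the imaginary axis or equivalently over $\mathrm{Re}\,s\ge0$.

For each $N\ge1$, the chain has disturbance inputs $d=(d_0,\dots,d_N)$ and spacing errors $e=(e_1,\dots,e_N)$. All input-output bounds refer to zero initial conditions. Define
$$\Gamma(\bar k)=\sup_N\ \sup\left\{\frac{\Vert e\Vert_2}{\Vert d\Vert_2}\;:\;0<\Vert d\Vert_2<\infty,\ \ d_k=0\text{ for }k\ge\bar k\right\},$$
and let $K$ be the diagonal matrix that multiplies the component of index $k$ by $k+1$.

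\begin{definition}
The family of chains is \emph{stable} if its error dynamics is asymptotically stable for every $N$. It is \emph{string stable towards leaders} if it is stable and $\Gamma(\bar k)<\infty$ for every $\bar k$. It is \emph{string stable with linear weights} if it is stable and
\begin{equation}\label{eq:weighted}
\Vert e\Vert_2\le C\,\Vert Kd\Vert_2\qquad\text{for all $N$ and all $d$.}
\end{equation}
\end{definition}

The last property implies the previous one, with $\Gamma(\bar k)\le C\bar k$.

\subsection{Vehicle chain}

After subtracting the desired distances from the positions, the model is
\begin{equation}\label{eq:model}
\ddot x_k=u_k+d_k\quad(0\le k\le N),\qquad e_k=x_{k-1}-x_k\quad(1\le k\le N).
\end{equation}
Any vector $\psi$ indexed like $e$ is extended by $\psi_0=\psi_{N+1}=0$. We set $(\nabla\psi)_k=\psi_{k+1}-\psi_k$ for $0\le k\le N$. Then $e=\nabla^Tx$, and the kernel of $\nabla^T$ is spanned by $\one=(1,\dots,1)$.

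In \cite{FS} the restriction to leaders is placed on $d'=\nabla^Td$, as $d'_k=0$ for $k>\bar k$. This gives the same notion. Indeed, subtracting $d_N\one$ from $d$ does not change $e$ and yields $d_k=0$ for $k\ge\bar k$, after which $|d'|/2\le|d|\le\bar k|d'|$.

\subsection{Two asymmetric controllers}

We consider the control law
\begin{equation}\label{eq:control}
u_k=a_1e_k+b_1\dot e_k-a_{2,k}\,e_{k+1}-b_2\dot e_{k+1},\qquad 0\le k\le N,
\end{equation}
with positive gains that do not depend on $N$. By our convention, the end vehicles drop the terms of their missing neighbor. We study two choices:
\begin{align}
\text{constant gains:}\qquad &a_{2,k}=a_2,\label{eq:const}\\
\text{tapered gains:}\qquad &a_{2,k}=a_1\Big(1+\frac{\gamma}{k+1}\Big),\quad\gamma>0.\label{eq:taper}
\end{align}
The first is the controller of \cite{FS}. For $0\le k\le N$ put
$$(D\psi)_k=\frac{a_{2,k}}{a_1}\psi_{k+1}-\psi_k,\qquad(B\psi)_k=b_2\psi_{k+1}-b_1\psi_k,$$
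and let $L=\nabla^TD$ and $M=\nabla^TB$. Then $u=-a_1De-B\dot e$, and the error dynamics is
\begin{equation}\label{eq:error}
\ddot e+M\dot e+a_1Le=\nabla^Td.
\end{equation}
Its transfer matrix is $S(s)^{-1}\nabla^T$, where $S(s)=s^2I+sM+a_1L$.

\section{Proof of string stability towards leaders: constant gains}\label{sec:const}

\subsection{Analysis I: the static response}

This subsection applies to any controller \eqref{eq:control}. Define
$$w_0=1,\qquad w_{k+1}=\frac{a_{2,k}}{a_1}\,w_k,\qquad\theta_N=\Big(\sum_{k=0}^Nw_k\Big)^{-1}.$$
Since $w_k(D\psi)_k=w_{k+1}\psi_{k+1}-w_k\psi_k$, the matrix $D$ is injective and its range is $w^\perp$. This range does not contain $\one$. Hence $L$ is invertible, and every $d$ has a unique decomposition
\begin{equation}\label{eq:split}
d=Dh+\bar d\,\one,\qquad\bar d=\theta_N\sum_{k=0}^Nw_kd_k,\qquad\text{with}\quad\nabla^Td=Lh.
\end{equation}
For constant $d$, the equilibrium is $e=h/a_1$, and all vehicles then have acceleration $\bar d$. Thus $\theta_N$ is the acceleration that a unit force on the leader gives to the chain.

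\begin{lemma}\label{lem:static}
If the family with controller \eqref{eq:control} is stable and $\Gamma(1)<\infty$, then $\sum_kw_k^{-2}<\infty$ and $\theta_N=o(N^{-3/2})$.
\end{lemma}

\begin{proof}
For $d=(1,0,\dots,0)$, equation \eqref{eq:split} gives
$$w_kh_k=1-\theta_N\sum_{i<k}w_i=\theta_N\sum_{i=k}^Nw_i.$$
The transfer matrix at $s=0$ gives $|h|\le a_1\Gamma(1)$. As $h_k\ge\theta_N$ for $1\le k\le N$, we get $\theta_N\to0$. So $h_k\to1/w_k$ for each fixed $k\ge1$, and $\sum_{k\ge1}w_k^{-2}\le a_1^2\Gamma(1)^2$. Finally, H\"older's inequality on the indices $N/2\le k\le N$ gives $(N/2)^3\theta_N^2\le\sum_{k\ge N/2}w_k^{-2}$, which tends to $0$.
\end{proof}

For constant gains, Lemma \ref{lem:static} forces $a_2>a_1$. For tapered gains, taking logarithms shows that
\begin{equation}\label{eq:w}
c\,(k+1)^\gamma\le w_k\le C\,(k+1)^\gamma,
\end{equation}
so the lemma forces $\gamma>1/2$. Velocity asymmetry alone is therefore not enough.

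\subsection{Analysis II: bounding the modal polynomials}

Take constant gains, and put $p_1=a_1+b_1s$, $p_2=a_2+b_2s$ and $r=s^2+p_1+p_2$. The poles of the chain will be roots of the quartics
$$P_\tau(s)=r^2-4\tau p_1p_2,\qquad0\le\tau<1.$$

\begin{lemma}\label{lem:quartic}
Let $a_2>a_1$, and consider the inequality
\begin{equation}\label{eq:region}
4\,(a_2b_1^2-a_1b_2^2)\le(b_1+b_2)(b_2-b_1)^3.
\end{equation}
(a) If $P_\tau$ is Hurwitz along a sequence $\tau\to1$, then \eqref{eq:region} holds.\\
(b) If \eqref{eq:region} holds, then $b_2>b_1$. Moreover, for all $\tau\in[0,1)$ and $\omega\in\mathbb R$, the polynomial $P_\tau$ is Hurwitz and
\begin{equation}\label{eq:Plower}
|P_\tau(j\omega)|\ge c\,(1-\tau)(1+\omega^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar a=a_1+a_2$, $\bar b=b_1+b_2$, $\mu=(a_1b_2+a_2b_1)/\bar b$ and $y_\tau=\bar a-2\tau\mu$. Expanding gives
\begin{align*}
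P_\tau(j\omega)&=R_\tau(\omega^2)+2j\bar b\,\omega\,(y_\tau-\omega^2),\\
R_\tau(y)&=(y-\bar a)^2-(\bar b^2-4\tau b_1b_2)\,y-4\tau a_1a_2.
\end{align*}
Set
$$g(\tau)=-R_\tau(y_\tau)=y_\tau(\bar b^2-4\tau b_1b_2)+4\tau(a_1a_2-\tau\mu^2).$$
By the Routh--Hurwitz criterion, $s^4+c_3s^3+c_2s^2+c_1s+c_0$ is Hurwitz if and only if $c_3$, $c_1$, $c_0$ and $c_1c_2c_3-c_1^2-c_3^2c_0$ are positive. For $P_\tau$ these four numbers are $2\bar b$, $2\bar by_\tau$, $\bar a^2-4\tau a_1a_2$ and $4\bar b^2g(\tau)$. The third is at least $(a_2-a_1)^2$. So $P_\tau$ is Hurwitz exactly when $y_\tau>0$ and $g(\tau)>0$. At $\tau=1$ we compute
$$y_1=\frac{(a_2-a_1)(b_2-b_1)}{\bar b},\qquad g(1)=\frac{a_2-a_1}{\bar b^2}\Big[\bar b\,(b_2-b_1)^3-4(a_2b_1^2-a_1b_2^2)\Big].$$
Thus \eqref{eq:region} says that $g(1)\ge0$, and (a) follows by continuity.

(b) If $b_2\le b_1$, the left side of \eqref{eq:region} is positive and the right side is not. Hence $b_2>b_1$, and $y_\tau\ge y_1>0$. Since $\bar b^2-4\tau b_1b_2\ge(b_2-b_1)^2$,
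\begin{align*}
g(\tau)\ge g(\tau)-\tau g(1)&=y_\tau(\bar b^2-4\tau b_1b_2)-\tau y_1(b_2-b_1)^2+4\tau(1-\tau)\mu^2\\
&\ge(1-\tau)\,y_1(b_2-b_1)^2.
\end{align*}
So $P_\tau$ is Hurwitz for $\tau<1$. The $P_\tau$ are monic quartics with bounded coefficients, and $P_\tau(0)\ge(a_2-a_1)^2$. Hence there are $0<\omega_0<\omega_1$ such that \eqref{eq:Plower} holds for $|\omega|\le\omega_0$ and for $|\omega|\ge\omega_1$, uniformly in $\tau$. In between, the $R_\tau$ are uniformly Lipschitz on bounded sets, so
$$g(\tau)\le|R_\tau(\omega^2)|+C\,|y_\tau-\omega^2|\le C\,|P_\tau(j\omega)|.$$
Together with the lower bound on $g$, this completes \eqref{eq:Plower}.
\end{proof}

\subsection{Analysis III: inversion of the dynamics and conclusion}

\begin{theorem}\label{thm:const}
For the controller \eqref{eq:control} with constant positive gains \eqref{eq:const}, the following are equivalent:
\begin{itemize}
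\item[(a)] the family is string stable towards leaders;
\item[(b)] the family is stable and $\Gamma(1)<\infty$;
\item[(c)] $a_2>a_1$ and \eqref{eq:region} holds.
\end{itemize}
In that case there is $\lambda>1$ such that $\Gamma(\bar k)\ge c\lambda^{\bar k}$ for all $\bar k\ge1$.
\end{theorem}

\begin{proof}
The matrix $S$ is tridiagonal, with $r$ on the diagonal, $-p_1$ below and $-p_2$ above. For $\mathrm{Re}\,s\ge0$ choose $\rho$ with $\rho^2=p_1/p_2$. Conjugation by $\mathrm{diag}(\rho^k)$ turns both off-diagonals into $-\rho p_2$, and the sine basis diagonalizes the resulting matrix. With $\phi_i=i\pi/(N+1)$, we obtain
\begin{equation}\label{eq:inverse}
(\det S)^2=\prod_{i=1}^NP_{\cos^2\phi_i}(s),\qquad(S^{-1})_{kl}=\frac{2\rho^{k-l}}{N+1}\sum_{i=1}^N\frac{\sin k\phi_i\,\sin l\phi_i}{r-2\rho p_2\cos\phi_i}.
\end{equation}

Clearly (a) implies (b). Assume (b). Lemma \ref{lem:static} gives $a_2>a_1$. By \eqref{eq:inverse}, $P_\tau$ is Hurwitz for $\tau=\cos^2(\pi/(N+1))$ and every $N$. Lemma \ref{lem:quartic}(a) then gives (c).

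Assume (c). Stability follows from \eqref{eq:inverse} and Lemma \ref{lem:quartic}(b). For $s=j\omega$, the bound \eqref{eq:Plower} gives
$$c\,(1+\omega^2)\sin^2\phi_i\le|r-2\rho p_2\cos\phi_i|\;|r+2\rho p_2\cos\phi_i|.$$
The last factor is at most $C(1+\omega^2)$. So each denominator in \eqref{eq:inverse} has modulus at least $c\sin^2\phi_i$. Since $|\sin k\phi|\le k|\sin\phi|$, we get
$$|(S^{-1})_{kl}(j\omega)|\le C\,kl\,|\rho(j\omega)|^{k-l}.$$
Now $|\rho(j\omega)|^2$ lies between $a_1/a_2$ and $b_1/b_2$, which both belong to $(0,1)$. For fixed $l$, the $l$-th column of $S^{-1}$ is therefore bounded in Euclidean norm, uniformly in $\omega$ and $N$. If $d_k=0$ for $k\ge\bar k$, only the columns $l\le\bar k$ act on $\nabla^Td$. This proves (a).

The lower bound comes from the amplified wave identified in \cite[Lemma 1]{FS} and \cite{MHS}. Let $z_1,z_2$ be the roots of
$$p_2z^2-rz+p_1=(z-1)(p_2z-p_1)-s^2z.$$
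Near $s=0$ we have $z_1=a_1/a_2+O(s)$ and $z_2=1+s^2/(a_2-a_1)+O(s^3)$. Fix a small $s=j\omega\neq0$ at which $|z_1|<|z_2|<1$. The determinant of $S$ in size $n$ is $p_2^n(z_2^{n+1}-z_1^{n+1})/(z_2-z_1)$, so Cramer's rule gives
$$(S^{-1})_{1l}=\frac{z_2^{N+1-l}-z_1^{N+1-l}}{p_2\,(z_2^{N+1}-z_1^{N+1})}\ \longrightarrow\ \frac{z_2^{-l}}{p_2}\qquad(N\to\infty).$$
Take $d_k=1$ for $k<\bar k$ and $d_k=0$ otherwise. Then $\nabla^Td$ is the $\bar k$-th unit vector, so $\Gamma(\bar k)\ge|z_2|^{-\bar k}/(|p_2|\sqrt{\bar k})$. Any $\lambda\in(1,1/|z_2|)$ will do.
\end{proof}

\section{Proof of string stability with linear weights: tapered gains}\label{sec:taper}

By Theorem \ref{thm:const}, no constant tuning is string stable with linear weights, or with any polynomial weights. We now turn to the tapered gains \eqref{eq:taper}, and write
$$a=a_1,\qquad\delta=b_2-b_1,\qquad\sigma=\sqrt{\delta^2+4a}\,.$$
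The decisive condition will be
\begin{equation}\label{eq:cond}
|\gamma-1|\,\sigma<\gamma\,\delta.
\end{equation}
It is equivalent to $\delta>0$ together with
\begin{equation}\label{eq:cond2}
4a\gamma^2<(2\gamma-1)\,\sigma^2.
\end{equation}
In particular it implies $\gamma>1/2$ and $2a\gamma<\sigma^2$.

\subsection{Analysis I: first-order form and weighted inequalities}

Let $h(t)$ be given by \eqref{eq:split}, and replace the state $\dot e$ by $\psi=L^{-1}(\dot e+Me)$. Then \eqref{eq:error} is equivalent to
\begin{equation}\label{eq:first}
\dot e=L\psi-Me,\qquad\dot\psi=h-ae.
\end{equation}
Define the symmetric positive definite matrix $Q$ by
\begin{equation}\label{eq:Q}
\varphi^TQ\psi=\sum_{k=0}^N(k+2)(\nabla\varphi)_k(\nabla\psi)_k+\gamma\sum_{k=1}^N\frac{\varphi_k\psi_k}{k},
\end{equation}
and write $\langle f,f'\rangle=\sum_{k=0}^Nf_kf'_k$. We will use Hardy's inequality \cite[Theorem 326]{HLP}, in the form
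\begin{equation}\label{eq:hardy}
\sum_{k=1}^N(\psi_k/k)^2\le4\,|\nabla\psi|^2.
\end{equation}

\begin{lemma}\label{lem:ineq}
With tapered gains, the following hold for all $e,\psi\in\mathbb R^N$ and $d\in\mathbb R^{N+1}$.
\begin{itemize}
\item[(a)] $e^TKL\psi=e^TQ\psi+(1-\gamma)\langle e,\nabla\psi\rangle$.
\item[(b)] $e^TKMe\ge\frac\delta2|e|^2$.
\item[(c)] $\psi^TL\psi\ge|\nabla\psi|^2$.
\item[(d)] If $\gamma>1/2$, the vector $h$ in \eqref{eq:split} satisfies $|h|+|K\nabla h|\le C|Kd|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $(D\psi)_k=(\nabla\psi)_k+\gamma\psi_{k+1}/(k+1)$. The claim follows by comparing, for $1\le k\le N$,
\begin{align*}
(KL\psi)_k&=(k+1)(\nabla\psi)_{k-1}-(k+1+\gamma)(\nabla\psi)_k+\gamma\psi_k/k,\\
(Q\psi)_k&=(k+1)(\nabla\psi)_{k-1}-(k+2)(\nabla\psi)_k+\gamma\psi_k/k.
\end{align*}

The other parts use the inequality $2x(x-y)\ge x^2-y^2$ and summation by parts.

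(b) Since $(Me)_k=b_2(e_k-e_{k+1})+b_1(e_k-e_{k-1})$,
\begin{align*}
2e^TKMe&\ge\sum_{k=1}^N(k+1)\big[b_2(e_k^2-e_{k+1}^2)+b_1(e_k^2-e_{k-1}^2)\big]\\
&=\delta|e|^2+b_2e_1^2+b_1(N+2)e_N^2.
\end{align*}

(c) We have
$$\psi^TL\psi-|\nabla\psi|^2=\gamma\sum_{k=1}^N\frac{\psi_k(\psi_k-\psi_{k-1})}{k}\ge\frac\gamma2\sum_{k=1}^N\frac{\psi_k^2-\psi_{k-1}^2}{k}\ge0,$$
because $\psi_0=0$ and $1/k$ decreases.

(d) By \eqref{eq:w}, the Cauchy--Schwarz inequality and $2\gamma-2>-1$,
$$|\bar d|\le CN^{-1-\gamma}\Big(\sum_{k=0}^N(k+1)^{2\gamma-2}\Big)^{1/2}|Kd|\le CN^{-3/2}|Kd|.$$
As $|K\one|\le CN^{3/2}$, this gives $|KDh|\le C|Kd|$. Next, $(KDh)_{k-1}=k(h_k-h_{k-1})+\gamma h_k$, so
$$|h|\,|KDh|\ge\sum_{k=1}^Nh_k(KDh)_{k-1}\ge\frac12\sum_{k=1}^Nk(h_k^2-h_{k-1}^2)+\gamma|h|^2\ge\Big(\gamma-\frac12\Big)|h|^2.$$
This bounds $|h|$. Finally, $|K\nabla h|\le|KDh|+\gamma|h|$.
\end{proof}

\subsection{Analysis II: a dissipation inequality}

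We combine a weighted energy $V$ with a cross term $X$:
$$V=\frac a2\,e^TKe+\frac12\,\psi^TQ\psi,\qquad X=e^T\psi-\frac{b_2}{2a}|\nabla\psi|^2,\qquad W=V-\epsilon X,\qquad\epsilon=\frac{a\gamma\delta}{\sigma^2}.$$

\begin{lemma}\label{lem:diss}
With tapered gains satisfying \eqref{eq:cond}, we have $W\ge V/4$, and along \eqref{eq:first}
\begin{equation}\label{eq:diss}
\dot W\le-c\,\big(|e|^2+|\nabla\psi|^2\big)+C\,|Kd|^2.
\end{equation}
\end{lemma}

\begin{proof}
From $0<\delta<\sigma$ and $2a\gamma<\sigma^2$ we get $\epsilon>0$ and $\epsilon^2<a\gamma/2$. Hence
$$\epsilon\,|e^T\psi|\le\frac1{\sqrt2}\sum_{k=1}^N\Big(\frac{ak}2e_k^2+\frac\gamma{2k}\psi_k^2\Big)\le\frac V{\sqrt2},$$
and $W\ge(1-1/\sqrt2)V\ge V/4$.

By Lemma \ref{lem:ineq}(a),(b),
\begin{align*}
\dot V&=a\,e^TKL\psi-a\,e^TKMe+(h-ae)^TQ\psi\\
&\le a(1-\gamma)\langle e,\nabla\psi\rangle-\frac{a\delta}2|e|^2+h^TQ\psi.
\end{align*}
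Since $(Be)_k=\delta e_k+b_2(\nabla e)_k$, we have $\psi^TMe=\delta\langle e,\nabla\psi\rangle+b_2\langle\nabla e,\nabla\psi\rangle$. In $\dot X$, the term $b_2\langle\nabla e,\nabla\psi\rangle$ cancels against the derivative of the second part of $X$. With Lemma \ref{lem:ineq}(c), this leaves
$$\dot X\ge|\nabla\psi|^2-\delta\langle e,\nabla\psi\rangle-a|e|^2+e^Th-\frac{b_2}a\langle\nabla h,\nabla\psi\rangle.$$
Therefore $\dot W\le-F+G$, where
\begin{align*}
F&=a\Big(\frac\delta2-\epsilon\Big)|e|^2-\big(a(1-\gamma)+\epsilon\delta\big)\langle e,\nabla\psi\rangle+\epsilon|\nabla\psi|^2,\\
G&=h^TQ\psi-\epsilon\,e^Th+\frac{\epsilon b_2}a\langle\nabla h,\nabla\psi\rangle.
\end{align*}
The three coefficients of $F$ do not depend on $N$, the last one is positive, and
\begin{align*}
4a\epsilon\Big(\frac\delta2-\epsilon\Big)-\big(a(1-\gamma)+\epsilon\delta\big)^2&=2a\gamma\delta\epsilon-\sigma^2\epsilon^2-a^2(1-\gamma)^2\\
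&=a^2\Big(\frac{\gamma^2\delta^2}{\sigma^2}-(\gamma-1)^2\Big)>0
\end{align*}
by \eqref{eq:cond}. Hence $F\ge c\,(|e|^2+|\nabla\psi|^2)$.

By \eqref{eq:Q} and \eqref{eq:hardy}, $|h^TQ\psi|\le2\,(|K\nabla h|+\gamma|h|)\,|\nabla\psi|$. Lemma \ref{lem:ineq}(d) thus gives $|G|\le C|Kd|\,(|e|+|\nabla\psi|)$. Young's inequality yields \eqref{eq:diss}.
\end{proof}

\subsection{Analysis III: long waves and conclusion}

We now show that \eqref{eq:cond} is also necessary. We test the weighted bound and its transpose on slowly varying profiles.

\begin{lemma}\label{lem:nec}
If the family with tapered gains is string stable with linear weights, then \eqref{eq:cond} holds.
\end{lemma}

\begin{proof}
By assumption, $S(s)^{-1}\nabla^TK^{-1}$ has norm at most $C$ for all $N$ and all $\mathrm{Re}\,s\ge0$. So does its transpose. The matrix $\tilde S=s^2I+(aD+sB)\nabla^T$ satisfies $S\nabla^T=\nabla^T\tilde S$. Hence, for all complex vectors $x$ and $y$,
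\begin{equation}\label{eq:tests}
|\nabla^Tx|\le C\,|K\tilde Sx|,\qquad|K^{-1}\nabla y|\le C\,|S^Ty|.
\end{equation}
Away from the ends of the chain,
\begin{align*}
(\tilde Sx)_k={}&s^2x_k-s\big[b_2(x_{k+1}-x_k)-b_1(x_k-x_{k-1})\big]\\
&-a(x_{k+1}-2x_k+x_{k-1})-\tfrac{a\gamma}{k+1}(x_{k+1}-x_k),\\
(S^Ty)_k={}&s^2y_k+s\big[b_2(y_k-y_{k-1})-b_1(y_{k+1}-y_k)\big]\\
&-a(y_{k+1}-2y_k+y_{k-1})+\tfrac{a\gamma}{k}(y_k-y_{k-1}).
\end{align*}
Let $f(\xi)$ be a smooth complex function with compact support in $(0,\infty)$, and let $z=1+j\omega$. In \eqref{eq:tests} take $x_k=y_k=f(k/n)$, $s=z/n$ and $N=n^2$. Multiply the two inequalities by $n^{1/2}$ and $n^{3/2}$ respectively, and let $n\to\infty$. Taylor's formula and convergence of Riemann sums give, with norms in $L_2(0,\infty)$,
\begin{align}
\Vert f'\Vert&\le C\,\big\Vert\xi\,(z^2f-\delta zf'-af''-a\gamma f'/\xi)\big\Vert,\label{eq:plus}\\
\Vert f'/\xi\Vert&\le C\,\big\Vert z^2f+\delta zf'-af''+a\gamma f'/\xi\big\Vert.\label{eq:minus}
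\end{align}
Here $C$ depends on neither $f$ nor $\omega$.

In what follows, upper signs refer to \eqref{eq:plus} and lower signs to \eqref{eq:minus}. Put
$$\ell_\pm=\frac{\sigma\pm\delta}{2a}>0,\qquad\kappa_\pm=\frac\gamma2\Big(1\pm\frac\delta\sigma\Big),\qquad f(\xi)=\exp(-\ell_\pm z\xi)\,\xi^{\mp\kappa_\pm}\chi(\xi),$$
with $\chi$ real, smooth and compactly supported in $(0,\infty)$. We have $1\pm\delta\ell_\pm-a\ell_\pm^2=0$, $\,2a\ell_\pm\mp\delta=\sigma$ and $a\gamma\ell_\pm=\sigma\kappa_\pm$. Therefore, as $\omega\to\infty$ and uniformly on the support of $\chi$,
\begin{align*}
z^2f\mp\delta zf'-af''\mp a\gamma f'/\xi&=\sigma z\exp(-\ell_\pm z\xi)\,\xi^{\mp\kappa_\pm}\chi'+O(1),\\
f'&=-\ell_\pm zf+O(1).
\end{align*}
Divide \eqref{eq:plus} and \eqref{eq:minus} by $|z|$ and let $\omega\to\infty$. With $\nu_\pm=\pm(1-2\kappa_\pm)$, we obtain
\begin{equation}\label{eq:chi}
\int_0^\infty\xi^{\nu_\pm}\exp(-2\ell_\pm\xi)\,\chi^2\,\frac{d\xi}\xi\le C\int_0^\infty\xi^{\nu_\pm}\exp(-2\ell_\pm\xi)\,(\xi\chi')^2\,\frac{d\xi}\xi,
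\end{equation}
where $C$ does not depend on $\chi$.

Suppose that $\nu_\pm\ge0$ for one of the signs, so that $\xi^{\nu_\pm}\exp(-2\ell_\pm\xi)$ is bounded. Take $\chi(\xi)=\chi_0(\eta\ln\xi)$, where $0<\eta\le1$ and $\chi_0$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. The right side of \eqref{eq:chi} is $O(\eta)$, while the left side is bounded away from zero. Letting $\eta\to0$ gives a contradiction. Hence $2\kappa_-<1<2\kappa_+$, which is \eqref{eq:cond}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $a_1,b_1,b_2,\gamma>0$. The family \eqref{eq:model}, \eqref{eq:control} with tapered gains \eqref{eq:taper} is string stable with linear weights if and only if
$$|\gamma-1|\,\sqrt{(b_2-b_1)^2+4a_1}\;<\;\gamma\,(b_2-b_1).$$
For $\gamma=1$ this just says $b_2>b_1$. Under this condition, for all $N$ and for $L_2$ disturbances on all vehicles, the response from zero initial conditions satisfies
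\begin{equation}\label{eq:full}
\Vert e\Vert_2^2+\Vert\dot e\Vert_2^2+\Vert u\Vert_2^2+\sup_{t\ge0}\sum_{k=1}^N(k+1)\,e_k(t)^2\;\le\;C\sum_{k=0}^N(k+1)^2\Vert d_k\Vert_2^2.
\end{equation}
In particular $\Gamma(\bar k)\le C\bar k$.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{lem:nec}. Assume \eqref{eq:cond}. For $d=0$, Lemma \ref{lem:diss} shows that $W$ is a positive definite quadratic form in $(e,\psi)$ with negative definite derivative. So the family is stable. Integrating \eqref{eq:diss} from zero initial conditions gives
$$\sup_tV(t)+\Vert e\Vert_2^2+\Vert\nabla\psi\Vert_2^2\le C\,\Vert Kd\Vert_2^2.$$
This bounds the first and last terms on the left of \eqref{eq:full}. By \eqref{eq:hardy}, $|L\psi|\le2|D\psi|\le2(1+2\gamma)|\nabla\psi|$. The matrices $M$, $D$ and $B$ have norms bounded independently of $N$. The bounds on $\dot e=L\psi-Me$ and $u=-aDe-B\dot e$ follow.
\end{proof}

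Every $\gamma>1/2$ satisfies \eqref{eq:cond} once $b_2-b_1$ is large enough, whereas $\gamma\le1/2$ fails even for a disturbance on the leader alone, by Lemma \ref{lem:static}.

Tapering also preserves more of the leader's influence on the common motion. For every tuning of Theorem \ref{thm:const}, $\theta_N$ is exponentially small in $N$. With tapered gains it has order $N^{-1-\gamma}$. The exponent $1+\gamma$ can thus approach $3/2$, which by Lemma \ref{lem:static} is the limit for all controllers \eqref{eq:control} that are string stable towards leaders.

\subsection{Analysis IV: optimality of the linear weight}

The idea of the last proof is taken from \cite{FS2}, which treats homogeneous discrete-time controllers: information needs a time of order $\bar k$ to cross $\bar k$ vehicles.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:model} with any causal controller for which the closed loop is well posed. The controller may be nonlinear, time-varying, and dependent on $k$ and $N$. Suppose that, from zero initial conditions,
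$$|u_k(t)|\le\Lambda\,\sup_{t'\le t}\ \max_{|i-k|\le R}\big(|e_i(t')|+|\dot e_i(t')|\big),$$
with $\Lambda$ and $R$ independent of $k$ and $N$. Then $\Gamma(\bar k)\ge c\bar k$ for all large $\bar k$. Consequently, \eqref{eq:weighted} cannot hold with weights that are $o(k)$ in place of $k+1$.
\end{theorem}

\begin{proof}
Take $N=2\bar k$. Let $d_k(t)=1$ for $k<\bar k$ and $0\le t\le T$, and $d_k(t)=0$ otherwise. On $[0,T]$ we have $\ddot e_i=u_{i-1}-u_i$ for $i\ne\bar k$, with an extra term $1$ for $i=\bar k$. Let $m_n(t)$ be the supremum of $|e_i(t')|+|\dot e_i(t')|$ over $t'\le t$ and $|i-\bar k|\ge n(R+1)$. With $\Lambda'=1+2\Lambda$, for $t\le T$,
$$m_0(t)\le T+\Lambda'\int_0^tm_0,\qquad m_n(t)\le\Lambda'\int_0^tm_{n-1}\quad(n\ge1).$$
Gr\"onwall's inequality and iteration give $m_n(T)\le T\exp(\Lambda'T)(\Lambda'T)^n/n!$.

Choose $n=\lfloor(\bar k-R)/(R+1)\rfloor$ and $T=n/(8\Lambda')$. Since $n!\ge n^n\exp(-n)$ and $\exp(9/8)<4$, we get $m_n(T)\le T2^{-n}$. For large $\bar k$, it follows that $|u_0|+|u_N|\le2\Lambda m_n(T)\le1/2$ on $[0,T]$. Hence $\ddot x_0-\ddot x_N\ge1/2$ there, and
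$$\sqrt N\,|e(t)|\ge\sum_{i=1}^Ne_i(t)=x_0(t)-x_N(t)\ge t^2/4.$$
So $\Vert e\Vert_2^2\ge T^5/(160\,\bar k)$, while $\Vert d\Vert_2^2=\bar kT$. As $T\ge c\bar k$, we conclude that $\Gamma(\bar k)^2\ge T^4/(160\,\bar k^2)\ge c\bar k^2$. A bound with weights $o(k)$ would instead give $\Gamma(\bar k)=o(\bar k)$.
\end{proof}

The tapered controller belongs to this class. Under \eqref{eq:cond}, its gain $\Gamma(\bar k)$ therefore has order exactly $\bar k$.

\section{Examples}\label{sec:ex}

If $(a_2,b_2)=\alpha(a_1,b_1)$ with $\alpha>1$, the left side of \eqref{eq:region} is negative and the right side is positive. An arbitrarily weak proportional asymmetry thus gives string stability towards leaders. The same check covers the tuning $a_1=b_1=1$, $a_2=10$, $b_2=100$, which was only simulated in \cite{FS}.

Now take $a_1=b_1=1$ and $b_2=2$. Constant gains are string stable towards leaders exactly for $1<a_2\le19/4$, endpoint included. Tapered gains are string stable with linear weights exactly for $(5-\sqrt5)/4<\gamma<(5+\sqrt5)/4$. For $\gamma=1$ the control law is
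$$u_k=e_k+\dot e_k-\frac{k+2}{k+1}\,e_{k+1}-2\dot e_{k+1}.$$
It keeps $\Vert e\Vert_2$ bounded uniformly in $N$ whenever $\Vert d_k\Vert_2\le(k+1)^{-p}$ with a fixed $p>3/2$. A unit force on the leader accelerates this chain by $\theta_N=2/((N+1)(N+2))$.

\section{Conclusion}

We have found all constant positive PD tunings that are string stable towards leaders, and shown that each pays an exponential price in the number of disturbed vehicles. A position asymmetry decaying like $1/(k+1)$, combined with a constant velocity asymmetry, makes this price linear and admits polynomially decaying disturbances on the whole chain. Each vehicle must then know its own index. Unweighted string stability remains out of reach, and Theorem \ref{thm:lower} excludes it for controllers of bounded gain and range. We have not treated unequal masses or actuator dynamics, and it would be useful to know how much of Theorem \ref{thm:main} survives them.

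\end{document}
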